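# Optimal Bias-Correction in High-Dimensional Ridge Regression: A Proof from the Normal Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao and Tsay (2024) showed that repeated bias-correction of the ridge estimator removes all of the bias when the design has full column rank. Otherwise it leaves a term that no linear function of the response can estimate. We prove this theorem in a few lines, for every rank at once. The argument applies one recursion to two solutions of the same normal equations, and it diagonalises no matrix. It gives a non-asymptotic bound and extends the optimality statement to non-linear corrections. The same recursion yields the limiting distribution and a single proof of sure screening for $p<n$ and $p>n$. The screening and post-screening statements of Gao and Tsay need amendment, as we show by examples.

**Keywords:** Bias Correction, Iterated Tikhonov Regularisation, Normal Equations, Sure Screening

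> When solving a given problem, try to avoid solving a more general problem as an intermediate step. —Vladimir N. Vapnik (Vapnik, 2000)

## 1 Introduction

The ridge estimator of Hoerl and Kennard (1970) buys stability at the price of bias, and the bias must be dealt with before confidence intervals can be formed. A natural remedy is to insert the estimator into the formula for its own bias. One such step is used by Wu (2016) and Zhang and Politis (2022). Gao and Tsay (2024), henceforth GT, repeat the step $k$ times. Their main result, the optimal bias-correction of their title, consists of their Theorems 2–4. The bias has a closed form, it converges geometrically to the component of the coefficient vector in the null space of the design, and that component cannot be estimated linearly without bias.

The iteration is older than this application. It is the scheme of Riley (1955), also called iterated Tikhonov regularisation, which Golub (1965) analysed through the singular-value decomposition (SVD). In statistics it is $L_2$-boosting (Bühlmann and Yu, 2003) with a ridge learner (Tutz and Binder, 2007), and Kim et al. (2026) study its risk as a spectral filter. Maréchal and Rondepierre (2009) treat it as a proximal algorithm and obtain its rate from the power method. Like GT, these authors obtain their rates from the spectrum of the iteration. That only the row-space component of the coefficient vector can be estimated is classical; see Shao and Deng (2012).

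In this paper, we work with the normal equations instead. The difference between the estimator and *any* solution of these equations obeys one homogeneous recursion. For the noiseless response, the true coefficient vector and its projection on the row space are both solutions. The first gives the bias formula and the second gives its limit. Optimality follows because the two generate the same data.

There are three contributions. First, one short argument replaces the separate proofs of GT's Theorems 1–4. It needs no SVD, summation of a series, expansion of the noise, or distinction between $p<n$ and $p>n$. Second, the same lemma reduces their screening theorem to a union bound and two set inclusions, and it identifies their limiting law. Third, we determine which parts of their Theorems 5 and 6 fail as printed, and prove amended versions. Their Theorem 7, on mean squared error, is not considered.

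We claim no novelty for the ingredients. The recursion is Riley's, and the inner-product step is the usual contraction estimate for proximal iterations (Rockafellar, 1976). Screening by counting large coordinates follows Fan and Lv (2008), Wang and Leng (2016) and GT. Wang, Leng and Dunson (2015) likewise separate a deterministic ranking condition from a sup-norm bound on the noise. The bias formula alone already had short proofs, so the saving there is small. The main economy is that one estimate now carries all the results.

Section 2 states the results, Section 3 gives the counterexamples, and Section 4 concludes. The proofs are in Appendix A.

**Notation:** A prime denotes transposition. We write $\|\cdot\|_2$ for the Euclidean or operator norm and $\|\cdot\|_\infty$ for the largest absolute entry of a vector. The $i$-th unit vector is $e_i$. For an index set $\mathcal M$, $X_{\mathcal M}$ and $\beta_{\mathcal M}$ consist of the corresponding columns and entries.

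## 2 Models and Methodology

### 2.1 High-dimensional Linear Regression

Consider
$$y=X\beta+\varepsilon,\qquad E\varepsilon=0,\tag{1}$$
where $X$ is a fixed non-zero $n\times p$ matrix and the law of $\varepsilon$ does not depend on $\beta$. Let $\mathcal R$ be the row space of $X$, that is, the range of $X'$. Let $P$ be the orthogonal projection onto $\mathcal R$, and put
$$Q=I_p-P,\qquad \theta=P\beta,\qquad d=\min\{\|Xv\|_2: v\in\mathcal R,\ \|v\|_2=1\}.$$
Since $\mathcal R$ is the orthogonal complement of the null space of $X$, we have $d>0$ and $X\theta=X\beta$. If $X'X$ is invertible, then $Q=0$ and $\theta=\beta$.

The least-squares estimator $\hat\beta_{lse}$ is the vector in $\mathcal R$ that $X$ maps to the orthogonal projection of $y$ on the column space of $X$. Thus
$$X'X\hat\beta_{lse}=X'y,\qquad \|\hat\beta_{lse}\|_2\le \|y\|_2/d.\tag{2}$$

### 2.2 Ridge Regression

For $\lambda>0$, let
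$$\hat\beta(\lambda)=(X'X+\lambda I_p)^{-1}X'y,\qquad A=\lambda(X'X+\lambda I_p)^{-1},\qquad \rho=\frac{\lambda}{d^2+\lambda}<1.$$
GT's estimator after $k\ge0$ corrections is
$$\hat\beta_{c,k}(\lambda)=\sum_{j=0}^kA^j\hat\beta(\lambda)=W_ky,\qquad W_k=\sum_{j=0}^k\lambda^j(X'X+\lambda I_p)^{-(j+1)}X'.\tag{3}$$
Its bias is $b_{\lambda,k}=\beta-E\hat\beta_{c,k}(\lambda)$.

GT phrase their results in terms of the SVD of $X$. In their notation, $Q=U_2U_2'$, $d$ is the smallest of the non-zero singular values $d_j$, and $\rho=\max_j\lambda/(d_j^2+\lambda)$. This dictionary is needed only to compare statements.

### 2.3 Bias-Correction

We begin with a deterministic fact.

**Lemma 1.** *Let $y\in\mathbb R^n$, and let $u$ be any solution of $X'Xu=X'y$. Then $u-W_ky=A^{k+1}u$. If $u\in\mathcal R$, then also $\|u-W_ky\|_2\le\rho^{k+1}\|u\|_2$.*

The choices $u=\beta$ and $u=\theta$, for the response $X\beta$, lead to the main theorem.

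**Theorem 1.** *In Model (1), the following hold for all $n$, $p$, $\lambda>0$ and $k\ge0$.*

*(i) $b_{\lambda,k}=\lambda^{k+1}(X'X+\lambda I_p)^{-(k+1)}\beta$.*

*(ii) $\|b_{\lambda,k}-Q\beta\|_2\le\rho^{k+1}\|\beta\|_2$.*

*(iii) If $X'X$ is singular, then no statistic $T(y)$, linear or otherwise, satisfies $E\,T(y)=Q\beta$ for all $\beta$.*

**Remark 1.** (i) GT assume $\|\beta\|_2<C_{n,p}$ and $C_{n,p}\rho^{k+1}\to0$. Part (ii) then gives $b_{\lambda,k}\to0$ under full column rank, and $b_{\lambda,k}-U_2U_2'\beta\to0$ otherwise. Together with part (i), these are their Theorems 2 and 3, and the case $k=0$ is their Theorem 1. The bound allows $n$ and $p$ to grow with $k$. The convergence is uniform over bounded ranges of $\lambda$, because $\rho$ increases with $\lambda$.

(ii) Part (iii) with $T(y)=Sy$ is their Theorem 4. As usual for an estimator, $S$ may not depend on $\beta$. Without this convention, $S=Q\beta(X\beta)'/\|X\beta\|_2^2$ would contradict that theorem whenever $X\beta\neq0$.

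A third choice in Lemma 1 is $u=\hat\beta_{lse}$, for an arbitrary response $y$. By (2) and the triangle inequality,
$$\|W_ky-\hat\beta_{lse}\|_2\le\rho^{k+1}\|y\|_2/d,\qquad\text{and hence}\qquad\|W_k\|_2\le2/d.\tag{4}$$

### 2.4 Ridge Screening

Let $\mathcal M_0$ be the support of $\beta$, of size $s^*\ge1$. For a penalty $\lambda^*>0$ and an integer $n^*\le\min(n,p)$, ridge screening retains the set $\mathcal M_k$ of indices of the $n^*$ largest absolute entries of $\hat\beta_{c,k}(\lambda^*)$. Ties may be broken in any way. Write
$$\rho_*=\frac{\lambda^*}{d^2+\lambda^*},\qquad a=\min_{i\in\mathcal M_0}|\theta_i|,\qquad m=\#\{j:|\theta_j|>a/3\}.$$
For an index set $\mathcal M$, let $\hat\beta_{\mathcal M,l}(\lambda)$ be the estimator (3) computed from $X_{\mathcal M}$ with $l$ corrections. Define $A_{\mathcal M}$ and $\rho_{\mathcal M}$ from $X_{\mathcal M}$ in the same way.

The following conditions are implied by those of GT. All constants are positive and independent of $n$ and $p$.

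**Assumption 1.** *$d^2\ge c_0n$ and $\lambda^*\le C_0n$. If $p<n$, then $X'X$ is invertible.*

**Assumption 2.** *For $i\in\mathcal M_0$, $|\beta_i|\ge C_1n^{-\tau}$ and $|(Q\beta)_i|\le C_2|\beta_i|$, where $0<\tau<1/2$ and $C_2<1$. Also, $\|\beta\|_2^2\le C_3s^*$.*

**Assumption 3.** *$\Pr(|v'\varepsilon|\ge x)\le C\exp(-x^2)$ whenever $x>0$ and $\|v\|_2^2=c_*$.*

**Theorem 2.** *(i) Let Assumption 3 hold. If $a>0$, $n^*\ge m$ and $\rho_*^{k+1}\|\beta\|_2\le a/6$, then*
$$\Pr(\mathcal M_0\not\subset\mathcal M_k)\le Cp\exp(-c_*a^2d^2/144).\tag{5}$$

*(ii) Let Assumptions 1–3 hold, with $\log(p)/n^{1-2\tau}\to0$. There is a constant $K$, depending only on the constants in the assumptions, such that $\Pr(\mathcal M_0\subset\mathcal M_k)\to1$ as $n\to\infty$, uniformly in $k\ge K\log n$, provided that*
$$n^*\ge s^*\quad\text{if }p<n,\qquad\qquad n^*\ge Kn^{2\tau}s^*\quad\text{if }p>n.$$

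*(iii) Let $\mathcal M\supset\mathcal M_0$ be a fixed set for which $X_{\mathcal M}$ has full column rank. Then $\beta_{\mathcal M}-E\hat\beta_{\mathcal M,l}(\lambda)=A_{\mathcal M}^{l+1}\beta_{\mathcal M}$. Under Assumption 2, this tends to zero if $s^*\rho_{\mathcal M}^{l+1}\to0$.*

**Remark 2.** (i) GT prove sure screening by a separation argument for $p<n$, and by bounding the Euclidean norm of the noisy estimator for $p>n$. Counting the large entries of the non-random vector $\theta$ handles both cases together.

(ii) For $p>n$, their Theorem 5(i) is printed with the condition
$$\frac{n^*}{n^{-2\tau}s^*+n^{2\tau-2}p\log p}\to\infty.\tag{6}$$
The first term of the denominator arises in their proof by dividing $s^*$ by $n^{-2\tau}$, so it should read $n^{2\tau}s^*$. After this correction their condition implies ours, and the second term is unnecessary. Example 1 shows that (6) as printed is insufficient, and that the order $n^{2\tau}s^*$ cannot be lowered.

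(iii) The range $k\ge K\log n$ covers GT's convention of letting $k\to\infty$ first. When $k$ and $n$ grow together, their condition $s^*\rho_*^{k+1}\to0$ is insufficient by itself; see Example 3.

### 2.5 Inference

**Theorem 3.** *Let $\varepsilon\sim N(0,\Sigma_\varepsilon)$.*

*(i) If $X'X$ is invertible, then*
$$\hat\beta_{c,k}(\lambda)-\beta\sim N(-A^{k+1}\beta,\ W_k\Sigma_\varepsilon W_k').$$
*For fixed $(p,n)$, $\sqrt n(\hat\beta_{c,k}(\lambda)-\beta)\to_d N(0,\Sigma_1)$ as $k\to\infty$, where*
$$\Sigma_1=\lim_{k\to\infty}nW_k\Sigma_\varepsilon W_k'=n(X'X)^{-1}X'\Sigma_\varepsilon X(X'X)^{-1}.$$

*(ii) For $\mathcal M$ as in Theorem 2(iii), the same statements hold for $\hat\beta_{\mathcal M,l}(\lambda)$, with $(X_{\mathcal M},\beta_{\mathcal M},l)$ in place of $(X,\beta,k)$.*

**Remark 3.** (i) Part (i) is GT's Theorem 6(i). The limit is the least-squares law and does not depend on $\lambda$.

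(ii) Theorems 2(iii) and 3(ii) are GT's Theorems 5(ii) and 6(ii) with the selected set held fixed, which is how their proofs treat it. They also apply conditionally on such a set chosen from an independent sample, as in sample splitting (Wasserman and Roeder, 2009). They can fail when the same response is used for screening and refitting. Example 2 exhibits this instance of the post-selection effect discussed by Leeb and Pötscher (2005).

## 3 Counterexamples

This section justifies the amendments in Remarks 2 and 3. The proofs of the theorems do not use it. Throughout, $0<\tau<1/2$ is fixed and $n$ is large.

The first two examples share a construction. Let $p=n+1$, let $v\in\mathbb R^p$ be a unit vector, and let the rows of $X/\sqrt n$ form an orthonormal basis of $v^\perp$. Then $Q=vv'$ and $X'X=nP$. Take $\lambda=\lambda^*=n$ and $\varepsilon=Xg/\sqrt n$ with $g\sim N(0,I_p)$. Thus $\varepsilon\sim N(0,I_n)$, and Assumptions 1 and 3 hold.

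Since $A$ acts as $1/2$ on $\mathcal R$, Lemma 1 gives
$$\hat\beta_{c,k}(n)=(1-2^{-(k+1)})(\theta+Pg/\sqrt n).$$
The ranking therefore does not depend on $k$. The entries of $Pg$ are centred normal with variance at most one, so the event $G=\{\|Pg\|_\infty\le\log n\}$ has $\Pr(G^c)=o(1/n)$.

In both examples, $\|v_{\mathcal M}\|_2^2\le3/4$ for every $\mathcal M$ of size $n^*$. The eigenvalues of $X_{\mathcal M}'X_{\mathcal M}=n(I-v_{\mathcal M}v_{\mathcal M}')$ then lie in $[n/4,n]$. Hence GT's further assumption on submatrices with $n^*$ columns also holds.

**Example 1.** Let $s$ be an integer with $1\le s\le n^{1-2\tau}$, and put $q=\lfloor sn^{2\tau}/16\rfloor$ and $n^*=\lfloor q/2\rfloor$. Take
$$v=\frac{e_1+\dots+e_s}{\sqrt{2s}}+\frac{e_{s+1}+\dots+e_{s+q}}{\sqrt{2q}},\qquad\beta=e_1+\dots+e_s+n^{-\tau}e_p.$$
Then $s^*=s+1<n^*$, and $n^*$ is of exact order $n^{2\tau}s^*$, so (6) holds. The vector $Q\beta=\sqrt{s/2}\,v$ equals $1/2$ on the first $s$ coordinates and $0$ on the last, so Assumption 2 holds. However,
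$$|\theta_j|=\tfrac12\sqrt{s/q}\ge2n^{-\tau}\quad(s<j\le s+q),\qquad\theta_p=n^{-\tau}.$$
On $G$, these $q>n^*$ coordinates all outrank coordinate $p$. Thus $\Pr(\mathcal M_0\subset\mathcal M_k)\to0$, whatever the choice of $k$.

**Example 2.** Take $v=(e_1+e_2+e_3+e_4)/2$, $\beta=e_1$ and $n^*=3$. Then
$$\theta=(\tfrac34,-\tfrac14,-\tfrac14,-\tfrac14,0,\dots,0)',$$
and Assumption 2 and (6) hold. On $G$ we have $\mathcal M_k=\{1,2,3,4\}\setminus\{J\}$, where $J$ maximises $g_j$ over $j\in\{2,3,4\}$. In particular, the event $F=\{\mathcal M_0\subset\mathcal M_k\}$ contains $G$.

By (4), the refitted estimator converges to least squares on $\mathcal M_k$ as $l\to\infty$, both pointwise and in mean. On $F$, let $Z$ be $\sqrt n$ times the error of this limit in coordinate 1.

Write $y=Xw$ with $w=\beta+g/\sqrt n$. The first four columns of $X$ sum to zero and are orthogonal to the others. On $G$, the least-squares coefficients are therefore $w_i-w_J$ for $i\in\mathcal M_k$, and
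$$Z=g_1-\max(g_2,g_3,g_4).$$
On $F$, (2) gives $|Z|\le2\|\varepsilon\|_2$. Hence $F\setminus G$ contributes at most $2\sqrt{n\Pr(G^c)}=o(1)$ to the mean of $Z$, and
$$\Pr(Z<0\mid F)\to\tfrac34,\qquad E(Z\mid F)\to-E\max(g_2,g_3,g_4)<0.$$
For every large fixed $n$, the conditional bias thus persists as $k,l\to\infty$, and the limit law is not a centred normal.

**Example 3.** Let $p=5$, $v=(1,1,1,1,0)'/2$, $X'X=n(I_5-vv'/2)$ and $\varepsilon\sim N(0,I_n)$. Take $\beta=e_1+n^{-\tau}e_5$, $\lambda^*=n$, $n^*=3$ and $k=\lfloor\log\log n\rfloor$. GT's assumptions hold, and $s^*\rho_*^{k+1}\to0$.

Here $A$ acts as $2/3$ on $v$ and as $1/2$ on $v^\perp$. By Theorem 1(i), coordinates 2, 3 and 4 of the estimator have mean
$$-\tfrac14\{(2/3)^{k+1}-(1/2)^{k+1}\},$$
which is of larger order than $n^{-\tau}$. The mean of coordinate 1 tends to one, and that of coordinate 5 lies in $[0,n^{-\tau}]$. By (4), each coordinate has variance $O(1/n)$. Hence $\Pr(5\in\mathcal M_k)\to0$.

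## 4 Conclusion

The optimal bias-correction theorem comes down to the identity $X\beta=X\theta$. The iteration cannot tell these two vectors apart, and neither can any other statistic. Measuring its mean against $\beta$ gives the exact bias, and measuring it against $\theta$ gives the rate. The same lemma gives sure screening with a model size of the best possible order, and inference on a fixed or independently selected model. Inference after screening on the same response requires an adjustment for selection, which we do not provide.

## Appendix A: Proofs of the Theorems

**Proof of Lemma 1.** Put $W_{-1}=0$. By (3), $W_ky=\hat\beta(\lambda)+AW_{k-1}y$, that is,
$$(X'X+\lambda I_p)W_ky=X'y+\lambda W_{k-1}y.$$
Subtract this from $(X'X+\lambda I_p)u=X'y+\lambda u$. The differences $r_k=u-W_ky$ satisfy
$$X'Xr_k+\lambda r_k=\lambda r_{k-1},\qquad r_{-1}=u.\tag{A.1}$$
Hence $r_k=A^{k+1}u$. If $u\in\mathcal R$, then (A.1) keeps every $r_k$ in $\mathcal R$, because $X'Xr_k\in\mathcal R$. The inner product of (A.1) with $r_k$ then gives
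$$(d^2+\lambda)\|r_k\|_2^2\le\|Xr_k\|_2^2+\lambda\|r_k\|_2^2=\lambda r_k'r_{k-1}\le\lambda\|r_k\|_2\|r_{k-1}\|_2,$$
so $\|r_k\|_2\le\rho\|r_{k-1}\|_2$. $\Box$

**Proof of Theorem 1.** We have $b_{\lambda,k}=\beta-W_kX\beta$, and so $b_{\lambda,k}-Q\beta=\theta-W_kX\beta$. Apply Lemma 1 to the response $X\beta=X\theta$. The choice $u=\beta$ gives (i). The choice $u=\theta$ gives (ii), since $\|\theta\|_2\le\|\beta\|_2$.

For (iii), take $\beta$ with $Q\beta\ne0$. The response has the same law under $\beta$ as under $\theta$, so $T(y)$ has the same mean under both. But $Q\beta\neq0=Q\theta$. $\Box$

**Proof of Theorem 2.** (i) Use the penalty $\lambda^*$, and write $z=\hat\beta_{c,k}(\lambda^*)=Ez+W_k\varepsilon$. Theorem 1(ii) gives $\|Ez-\theta\|_2\le a/6$. By (4), each row of $W_k$ has norm at most $2/d$. Assumption 3 and a union bound show that $\Pr(\|W_k\varepsilon\|_\infty\ge a/6)$ is at most the right side of (5).

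Outside that event $\|z-\theta\|_\infty<a/3$, and therefore
$$\mathcal M_0\subset\{j:|z_j|>2a/3\}\subset\{j:|\theta_j|>a/3\}.$$
The middle set has at most $m\le n^*$ elements, each of which outranks every index outside it. It is thus contained in $\mathcal M_k$.

(ii) Assumption 2 gives $a\ge(1-C_2)C_1n^{-\tau}$. If $p<n$, then $\theta=\beta$ and $m=s^*$. In every case, $m\le9\|\beta\|_2^2/a^2\le Kn^{2\tau}s^*$ for $K$ large enough. So $n^*\ge m$.

Next, $\rho_*\le C_0/(c_0+C_0)<1$, and $\|\beta\|_2/a=O(n)$ because $s^*\le n$. After enlarging $K$, the condition on $k$ in (i) holds for all $k\ge K\log n$ and all large $n$. Finally, $a^2d^2$ is at least a constant multiple of $n^{1-2\tau}$, so the bound (5) tends to zero.

(iii) Since $y=X_{\mathcal M}\beta_{\mathcal M}+\varepsilon$, Theorem 1 applies to $X_{\mathcal M}$ with $Q=0$. It gives the stated formula and bounds the norm of the bias by $\sqrt{C_3s^*}\,\rho_{\mathcal M}^{l+1}\le\sqrt{C_3}\,s^*\rho_{\mathcal M}^{l+1}$. $\Box$

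**Proof of Theorem 3.** The vector $W_ky$ is normal with covariance $W_k\Sigma_\varepsilon W_k'$, and its mean is given by Theorem 1(i). By (4), $W_k\to(X'X)^{-1}X'$. Hence $W_ky-\beta\to(X'X)^{-1}X'\varepsilon$ for every outcome, which proves (i). Part (ii) is part (i) for the model $y=X_{\mathcal M}\beta_{\mathcal M}+\varepsilon$. $\Box$
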